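Claude

*Autonomous unpublished manuscript*

UDC 535.3 : 517.538

# The best accuracy of a retroreflecting bead made of k homogeneous layers

**Relevance.** A homogeneous glass bead returns light only approximately, and a bead with a continuous Luneburg profile returns it exactly. It is natural to ask how the attainable accuracy depends on the number $k$ of homogeneous concentric layers.

**Goal.** To find the least worst-case angular error of a $k$-layer bead with a mirror on its back surface. The setting is geometrical optics at one wavelength, without partial reflections.

**Research methods.** An Abel transform turns the ray error into the error of a rational approximation to the square root. A separate estimate removes the rays that miss the core.

**The results.** Suppose that the refractive indices are unrestricted and the rays fill a fraction $a<1$ of the radius. Then the least error is $q^{2k}$ up to a power of $k$, where $q$ is the elliptic nome of modulus $a$. An explicit bead attains this rate. On the full aperture the least error is $e^{-\pi\sqrt{2k}}$ up to a power of $k$. If the indices are bounded by a fixed $M\ge2$, its exact order is $1/k$. If they do not decrease towards the centre, its exact order is $1/\sqrt k$. Near the axis the error can vanish to order $4k-1$ and no higher, and all beads of that order are listed.

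**Conclusions.** For large $k$, stepped profiles that rise towards the centre are not optimal in the worst-case error, even among beads with indices below 2. Exponential accuracy requires indices that grow at least linearly in $k$.

**Keywords:** *retroreflective sheeting, glass bead, stepped Luneburg lens, spherical aberration, rational approximation, elliptic functions.*

## 1. Introduction

Bondarenko and Dolya [1, Section 4.3] model retroreflective sheeting by tracing rays through a glass bead. A ray passes from the covering layer into the bead, is reflected at the substrate and comes back. Re-reflections are neglected. The sensors in [1] benefit from the sheeting because the returned light stays in a narrow cone, and the spherical aberration of the bead is one cause of the width of that cone.

We keep this ray model and allow the bead to consist of $k$ concentric homogeneous layers. How narrow can the cone of returned rays be made, and which bead achieves it? The bead is also a ball lens that should focus a parallel beam on its own back surface, so the same question concerns the best $k$-layer substitute for the Luneburg lens.

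## 2. Overview of earlier studies and goal definition

A homogeneous bead of relative index 2 has an error of third order in the impact parameter. The profile $n=\sqrt{2-r^2}$ has no error at all [2]. This profile and its generalizations are obtained by Abel inversion [2–4].

The closest work on layered beads is that of Oakley [5], who removes the third-order aberration of a spherical retroreflector with two or more layers. For graded ball lenses the third-order condition is studied in [6]. The ray error of a concentric lens is known to be a sum of arcsines, and this is used to optimize two-glass lenses in [7]. Stepped Luneburg lenses have been optimized by fitting the continuous profile [8] and by ray tracing with up to 40 layers [9]. These works give particular designs. We know of no earlier lower bound valid for all $k$-layer beads, and of no earlier determination of the optimal rate in $k$.

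Our goal is to obtain both. The table gives the least error $E$, defined in Section 3, for rays with impact parameter below $a$. Throughout the paper, $c$ and $C$ are positive constants that depend only on $a$.

| Indices | Aperture | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| unrestricted | $a<1$ | $c\,k^{-4}q^{2k}$ | $8\operatorname{artanh}q^{2k-1/2}$ | 4.2, 4.4 |
| unrestricted | $a=1$ | $c\,k^{-3/2}e^{-\pi\sqrt{2k}}$ | $Ce^{-\pi\sqrt{2k}}$ | 4.3, 4.4 |
| at most $M$, where $M\ge2$ | $a\le1$ | $e^{-CM}/(6k)$ | $2.6/k$ | 4.5, 4.6 |
| non-decreasing inwards | $a\le1$ | $c/\sqrt k$ | $1.5/\sqrt k$ | 4.5, 4.6 |

The approximation theory that we use is classical. The numbers in Theorem 4.1 come from the Padé approximant of the square root. They form the Korkine–Zolotarev sign pattern, which also underlies Uhrig's pulse sequence [10]. The numbers in Theorem 4.2 come from Zolotarev's approximant [11], which was used to design finite-difference grids in [12]. Odd power sums were treated by Padé approximation in [13]. Averaging the logarithm of a Blaschke product is the method of Newman [14] and Gonchar [15].

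What is added here is the reduction of the optical problem to this theory, the control of grazing and totally reflected rays, and the bounds for restricted indices.

## 3. Mathematical model of the layered bead

A *bead* is the unit ball divided by radii $1=r_1>\dots>r_k>r_{k+1}=0$. Layer $j$ occupies $r_{j+1}<r<r_j$ and has index $n_j>0$ relative to the covering medium. We assume $n_1\ge1$, so that every ray enters. Layer $k$ is the *core*. Neighbouring indices may coincide, so a bead with fewer layers also counts as a $k$-layer bead.

A ray with impact parameter $b\in(0,1)$ obeys Snell's law, and is totally reflected where refraction is impossible. It meets the mirror on its first return to the outer surface and leaves on its second. Let $\Phi(b)$ be the polar angle swept from the entry point to the point nearest the centre. The ray misses the back pole by the angle

$$\delta(b)=\arcsin b+2\Phi(b)-\pi. \tag{3.1}$$

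Its path is symmetric about the radius through the reflection point. Hence it leaves at the angle $2\delta(b)$ to the exact return direction. The *error* on the aperture $a\in(0,1]$ is

$$E=\sup_{0<b<a}|\delta(b)|.$$

Put $x=1/(nr)$. In layer $j$ this variable runs through the interval

$$I_j=(x_j,y_j),\qquad x_j=\frac1{n_jr_j},\quad y_j=\frac1{n_jr_{j+1}},\quad y_k=\infty.$$

Conversely, any list of intervals with $0<x_j<y_j$, with $x_1\le1$ and with only $y_k$ infinite, defines exactly one bead:

$$r_{j+1}=r_j\frac{x_j}{y_j},\qquad n_j=\frac1{r_jx_j},\qquad\text{so that}\quad \frac{n_{j+1}}{n_j}=\frac{y_j}{x_{j+1}}. \tag{3.2}$$

The angle between the ray and the radius has sine $bx$. Inside a layer the polar angle therefore grows by $H(b,x)\,dx$, where

$$H(b,x)=\frac b{\sqrt{1-b^2x^2}}\ \ (bx<1),\qquad H(b,x)=0\ \ (bx\ge1).$$

Note that $\int_0^1H\,dx=\arcsin b$ and $\int_0^\infty H\,dx=\pi/2$.

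Put $Y_0=1$ and $Y_j=\max(1,y_1,\dots,y_j)$. The ray passes the first $j-1$ layers exactly when $bY_{j-1}<1$. Thus

$$\Phi(b)=\sum_{j:\ bY_{j-1}<1}\ \int_{I_j}H(b,x)\,dx. \tag{3.3}$$

The convention for the finitely many grazing rays does not affect $E$.

**Definition.** A bead is *clear* on the aperture $a$ if all $x_j$ and all finite $y_j$ are at most $1/a$.

In a clear bead every ray with $b<a$ reaches the core. Let $z_1,\dots,z_{2k-1}$ be the numbers $y_1,\dots,y_{k-1},-x_1,\dots,-x_k$. Put $N=\sum_j\mathbf 1_{I_j}$ and $h=\mathbf 1_{(0,1)}+2N-2$. For a clear bead $h$ vanishes beyond $1/a$, and

$$\delta(b)=\arcsin b+2\sum_{i=1}^{2k-1}\arcsin(z_ib)=\int_0^{1/a}h(x)H(b,x)\,dx. \tag{3.4}$$

The sum of arcsines extends $\delta$ to an odd analytic function in the disc $|b|<a$. Every bead is clear on a sufficiently small aperture. From now on, $m=4k-1$.

## 4. The main stages of the solution

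### 4.1. Passage to rational approximation

For a clear bead and $-a<t<a$, put

$$L(t)=\int_0^{\pi/2}t\sin\theta\;\delta'(t\sin\theta)\,d\theta,\qquad w=\sqrt{\frac{1+t}{1-t}}. \tag{4.1}$$

**Lemma 4.1.** *We have*

$$L(t)=\operatorname{artanh}t+2\sum_i\operatorname{artanh}(z_it)=\int_0^{1/a}\frac{h(x)\,t\,dx}{1-t^2x^2}. \tag{4.2}$$

*Moreover, there is a real polynomial $T$ of degree at most $m$, with $T(1)=2^{2k}$ and $T(w)>0$ for $|t|<a$, such that*

$$\tanh\frac{L(t)}2=-\frac{T(-w)}{T(w)}. \tag{4.3}$$

*The polynomial $T$ determines the numbers $z_i$ up to order.*

**Proof.** Formula (4.2) follows from (3.4) and the identity

$$\int_0^{\pi/2}\frac{s\sin\theta\,d\theta}{\sqrt{1-s^2\sin^2\theta}}=\operatorname{artanh}s.$$

Since $t=(w^2-1)/(w^2+1)$, the expressions

$$U(w^2)=(w^2+1)^{2k-1}\prod_i(1+z_it),\qquad V(w^2)=(w^2+1)^{2k-1}\prod_i(1-z_it)$$

are polynomials in $w^2$ of degree at most $2k-1$. They are positive for $|t|<a$. By (4.2), $e^L=wU/V$. Take $T(w)=wU(w^2)+V(w^2)$. Then (4.3) holds, and the even part of $T$ determines $\prod_i(1-z_it)$. ∎

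Thus $L$ is the logarithmic error of the rational approximation $V(s)/U(s)$ to $\sqrt s$.

### 4.2. The highest order of correction near the axis

**Theorem 4.1.** *For every $k$-layer bead, $\delta$ vanishes at $b=0$ to order at most $4k-1$. Exactly $(k-1)!$ beads attain this order. They are given by*

$$x_j=\sin\frac{(4j-3)\pi}{2m}\ \ (j\le k),\qquad y_j=\sin\frac{(4j-1)\pi}{2m}\ \ (j<k), \tag{4.4}$$

*and by the rearrangements of the intervals $I_1,\dots,I_{k-1}$.*

**Proof.** The transform (4.1) multiplies each Taylor coefficient of $\delta$ by a non-zero number. By (4.3), the order of $\delta$ at $0$ equals the multiplicity of $-1$ as a root of $T$. This is at most $m$. Equality forces $T$ to be a multiple of $(1+w)^m$, and the value $T(1)$ fixes the multiple. So at most one collection $\{z_i\}$ gives equality.

For (4.4) the $z_i$ are the numbers $\sin\big((m-4s)\pi/2m\big)=\cos(2\pi s/m)$, $1\le s\le2k-1$. Hence

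$$\delta(b)=\sum_{s=0}^{m-1}\arcsin\big(b\cos(2\pi s/m)\big).$$

For odd $i<m$ we have $\sum_s\cos^i(2\pi s/m)=0$. Therefore $\delta=O(b^m)$.

The numbers (4.4) satisfy $x_1<y_1<x_2<\dots<y_{k-1}<x_k$. Each interval must have its left end below its right end. This forces $y_1$ to be paired with $x_1$, then $y_2$ with $x_2$, and so on. Only the order of the finite intervals remains free. ∎

For $k=1$ this is the classical bead with $n=2$.

### 4.3. An explicit bead for a partial aperture

Let $0<a<1$. We use the Jacobi functions of modulus $a$, with quarter-periods $K,K'$ and nome $q=e^{-\pi K'/K}$. Put

$$\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}.$$

We need the following standard facts [11]. The function $\operatorname{cd}v=\operatorname{sn}(K-v)$ is even and satisfies

$$\operatorname{cd}(v+2K)=-\operatorname{cd}v,\qquad \operatorname{cd}(v+iK')=\frac1{a\operatorname{cd}v}.$$

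The map $v\mapsto a\operatorname{cd}v$ is a proper map of degree two from the strip $|\operatorname{Im}v|<K'$, taken modulo $4K$, onto $\Omega$.

**Theorem 4.2.** *For $0<a<1$, the bead defined by (3.2) and*

$$x_j=\operatorname{sn}\frac{(4j-3)K}m\ \ (j\le k),\qquad y_j=\operatorname{sn}\frac{(4j-1)K}m\ \ (j<k) \tag{4.5}$$

*has error $E\le8\operatorname{artanh}q^{2k-1/2}$. Its indices satisfy $1<n_k<\dots<n_1=1/\operatorname{sn}(K/m)$.*

**Proof.** The statement about the indices follows from (3.2), since $y_j<x_{j+1}<1$. The bead is clear, and its $z_i$ are the numbers $\operatorname{cd}(4sK/m)$, $1\le s\le2k-1$. Fix $0<b<a$. By (3.4),

$$\delta(b)=\sum_{s=0}^{m-1}f(4sK/m),\qquad f(v)=\arcsin(b\operatorname{cd}v).$$

This is a trapezoidal sum of a periodic analytic function, and we estimate it through Fourier coefficients.

The domain $\Omega$ is star-shaped about $0$. So $f$ is analytic in the strip $|\operatorname{Im}v|<K'$, and $|\operatorname{Re}f|\le\pi/2$ there. By symmetry, $f(v)=\sum_{j\text{ odd}}c_j\cos(j\pi v/2K)$ with real $c_j$. For real $v$ and $|y|<K'$,

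$$\operatorname{Re}f(v+iy)=\sum_{j\text{ odd}}c_j\cosh\frac{j\pi y}{2K}\cos\frac{j\pi v}{2K}.$$

As $y\uparrow K'$, the left side tends boundedly and almost everywhere to

$$\varphi(v)=\operatorname{Re}\arcsin\frac b{a\operatorname{cd}v}.$$

On $(0,K)$ the function $\varphi$ is monotone, with values in $[0,\pi/2]$. It is even, and it changes sign under a shift by $2K$. Its variation over a period, including the two jumps of size $\pi$, is thus at most $4\pi$. Its $j$-th cosine coefficient is therefore at most $4/j$ in modulus. This gives $|c_j|\le8q^{j/2}/j$.

Only the frequencies divisible by $m$ survive in the trapezoidal sum. Hence

$$|\delta(b)|=m\Big|\sum_{l\text{ odd}}c_{lm}\Big|\le8\sum_{l\text{ odd}}\frac{q^{lm/2}}l=8\operatorname{artanh}q^{m/2}.\qquad∎$$

### 4.4. A bead for the full aperture

We use two published results.

*The Hobby–Rice theorem* [16]. For any $\nu$ real integrable functions on $(0,1)$, there is a step function with values $\pm1$ and at most $\nu$ sign changes that is orthogonal to all of them.

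*The Ganelius estimate*, in the form of [17, Theorem 4.2] with exponent $r=1$. For every $\nu$ there are points $w_1,\dots,w_\nu\in(0,1)$ such that

$$\max_{0\le w\le1}\ w\prod_{i=1}^\nu\Big|\frac{w-w_i}{w+w_i}\Big|\le Ce^{-\pi\sqrt\nu}. \tag{4.6}$$

After a small perturbation the points may be assumed distinct.

**Theorem 4.3.** *For every $k$ there is a $k$-layer bead with $E\le Ce^{-\pi\sqrt{2k}}$ on the aperture $a=1$.*

**Proof.** Take the points from (4.6) with $\nu=2k-2$. By the Hobby–Rice theorem there is a step function $h=\pm1$ with at most $2k-1$ sign changes for which

$$F(w)=\int_0^1\frac{h(x)\,dx}{\sqrt{1-x^2+w^2x^2}}$$

vanishes at $0,w_1,\dots,w_{2k-2}$. Choose the overall sign so that $h=-1$ near $0$.

The set $\{h=1\}$ consists of at most $k$ intervals, and if there are exactly $k$, the last one ends at $1$. If the last interval ends at $1$, extend it to $\infty$. Otherwise append the interval $(1,\infty)$. We obtain a clear bead with at most $k$ layers. By (3.4), its ray error is $\delta(b)=bF(\sqrt{1-b^2})$.

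The function $F$ is analytic for $\operatorname{Re}w>0$. Substitute $x=(1+s^2)^{-1/2}$ and put $R=\sqrt{s^2+w^2}$, so that $\operatorname{Re}R>0$. Since $F(0)=0$,

$$F(w)=\int_0^\infty h\,\Big(\frac sR-1\Big)\frac{ds}{1+s^2}=-\int_0^\infty\frac{h\,w^2}{R(R+s)}\,\frac{ds}{1+s^2}.$$

We have $|R|^2\ge\big|s^2-|w|^2\big|$ and $|R+s|^2\ge|R|^2+s^2\ge\max(s,|w|)^2$. Consequently

$$|F(w)|\le|w|\int_0^\infty\frac{d\tau}{\max(1,\tau)\sqrt{|\tau^2-1|}}=\pi|w|.$$

So $F(w)/w$ is bounded by $\pi$ in the right half-plane and vanishes at the $w_i$. Division by the Blaschke product gives

$$|F(w)|\le\pi|w|\prod_i\Big|\frac{w-w_i}{w+w_i}\Big|.$$

Now (4.6) completes the proof. ∎

### 4.5. Removal of the rays that miss the core

A general bead is not clear, and its function $\delta$ may have jumps and square-root singularities. The next lemma shows that this freedom gains little.

**Lemma 4.2.** *Let a $k$-layer bead have error $E$ on the aperture $a$. Let $l\le k$ be the largest index with $Y_{l-1}\le1/a$. Let $\delta_*$ be the ray error of the clear bead with intervals $I_1,\dots,I_{l-1},\ (\min(x_l,1/a),\infty)$. Then:*

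*a) $\int_0^a|\delta_*|\,db\le6kE$;*

*b) if $a=1$, then $|\delta_*|\le6kE$ on $(0,1)$;*

*c) if $n_1\le\dots\le n_k$, then $\int_0^a|\delta_*|\,db\le E+kE^2$.*

**Proof.** Put $O_j=I_j\cap(0,Y_{j-1})$. Define the *gap* $G_j=(Y_{j-1},x_j)$, which is empty if $x_j\le Y_{j-1}$. In particular $G_1$ is empty. Put $G=\bigcup_jG_j$.

Up to endpoints, $(Y_{j-1},Y_j)$ is the disjoint union of $G_j$ and $I_j\setminus O_j$. Therefore (3.1) and (3.3) give

$$\delta(b)=-\arcsin b+\sum_jP_j(b)-2\int_GH\,dx,\qquad P_j(b)=2\cdot\mathbf 1_{\{bY_{j-1}<1\}}\int_{O_j}H\,dx.$$

The truncated bead has the same sets $O_1,\dots,O_l$, and its gaps make up $G\cap(1,1/a)$. Hence

$$\delta-\delta_*=\sum_{j>l}P_j-2\int_{G'}H\,dx,\qquad G'=G\cap(1/a,\infty). \tag{4.7}$$

For $j>l$ put $b_j=1/Y_{j-1}\in(0,a)$. The function $P_j$ is non-decreasing on $(0,b_j)$ and is zero afterwards. At $b_j$, every term of $\delta$ either is continuous or jumps downwards. The total jump is at most $2E$. So

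$$0\le P_j\le2E\qquad(j>l). \tag{4.8}$$

If $1/b\in G_j$, the ray is totally reflected at the radius $r_j$. In that case

$$\delta(b)+\pi=\int_0^{Y_{j-1}}W_j(x)H(b,x)\,dx,\qquad W_j=\mathbf 1_{(0,1)}+2\sum_{i<j}\mathbf 1_{I_i}. \tag{4.9}$$

a) By (4.9), $\delta'\ge1$ on the interval $\{b<a:1/b\in G_j\}$. The length of this interval is $\int_{G_j\cap G'}x^{-2}dx$, and it is therefore at most $2E$. For $x\ge1/a$ we have $\int_0^aH(b,x)\,db=x^{-2}$. Thus the last term of (4.7) has $L^1$ norm at most $4(k-1)E$. Together with (4.8), this proves a).

b) Here $G'=G$. Put $\kappa(s)=(e^{2s}-1)^{-1/2}$, a positive, decreasing, convex and integrable function on $(0,\infty)$. If $bx=e^{-s}$, then $H\,|dx|=\kappa(s)\,|ds|$.

Let $g_j$ be the length of $G_j$ in the variable $\log x$, and let $S_j=g_1+\dots+g_j$. Suppose $g_j>0$, and compare the limits of (4.9) at the two ends of the gap:

$$2E\ge\int_0^\infty W_j(Y_{j-1}e^{-s})\,\big[\kappa(s)-\kappa(s+g_j)\big]\,ds.$$

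The bracket is positive and decreasing in $s$. The weight is non-negative, and it is at least $1$ outside the earlier gaps, whose total length is $S_{j-1}$. Therefore

$$2E\ge\int_{S_{j-1}}^\infty\big[\kappa(s)-\kappa(s+g_j)\big]\,ds=\int_{S_{j-1}}^{S_j}\kappa(s)\,ds.$$

We sum over $j$ and use the monotonicity of $\kappa$ once more. For every $b$,

$$\int_GH\,dx\le\int_0^{S_k}\kappa(s)\,ds\le2(k-1)E.$$

Together with (4.7) and (4.8), this proves b).

c) By (3.2), $x_{i+1}\le y_i$ for all $i$, so there are no gaps. Take $j>l$ with $O_j$ non-empty, and write $Y=Y_{j-1}$. Let $j'\ge j$ be the first index with $y_{j'}>Y$.

The intervals $I_j,\dots,I_{j'}$ cover $(x_j,Y)$ up to finitely many points, and each of them has $Y_{i-1}=Y$. So the jump of $\delta$ at $1/Y$ is at least

$$2\int_{x_j}^YH(1/Y,x)\,dx=2\arccos(x_j/Y).$$

Hence $\arccos(x_j/Y)\le E$, and $O_j$ has length at most $YE^2/2$. For $x\in O_j$ and $b<1/Y$ we have $H(b,x)\le H(b,Y)$. It follows that

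$$\int_0^aP_j\,db\le2\cdot\frac{YE^2}2\cdot\frac1{Y^2}\le E^2.$$

Summation in (4.7) proves c). ∎

### 4.6. Lower bounds for unrestricted indices

The transform (4.1) involves $\delta'$, so we need a standard estimate for the derivative of a small analytic function.

**Lemma 4.3.** *Let $b$ be real. Let $f$ be analytic with $|f|\le A$ in the disc $|z-b|<2\eta$, and real on the real axis. Put $J=[b-\eta,b+\eta]$. For every integer $d\ge1$,*

$$|f'(b)|\le\frac d\eta\Big(\max_J|f|+2^{-d}A\Big),\qquad |f'(b)|\le\frac{4d^3}\eta\Big(\frac1{2\eta}\int_J|f|+2^{-d}A\Big).$$

**Proof.** Let $\Pi$ be the Taylor polynomial of degree $d$ at $b$. Cauchy's estimates give $|f-\Pi|\le2^{-d}A$ on $J$. Bernstein's inequality gives $|\Pi'(b)|\le(d/\eta)\max_J|\Pi|$, which yields the first bound. Expansion in Legendre polynomials gives $\max_J|\Pi|\le(d+1)^2(2\eta)^{-1}\int_J|\Pi|$, which yields the second. ∎

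**Theorem 4.4.** *Every $k$-layer bead satisfies*

$$E\ge c\,k^{-4}q^{2k}\ \ \text{if }a<1,\qquad E\ge c\,k^{-3/2}e^{-\pi\sqrt{2k}}\ \ \text{if }a=1.$$

**Proof.** Take $\delta_*$ from Lemma 4.2, and let $L$ and $T$ correspond to it. By (3.4), $|\delta_*|\le m\pi/2$ in the disc $|b|<a$.

Write $T(w)$ as a constant times $\prod(w+\zeta)$. For $w>0$, a factor $|w-\zeta|/|w+\zeta|$ is at least $1$ if $\operatorname{Re}\zeta\le0$. So (4.3) implies

$$|L(t)|\ge\prod_\zeta|B_\zeta(w)|,\qquad B_\zeta(w)=\frac{w-\zeta}{w+\bar\zeta}, \tag{4.10}$$

where the product is over at most $m$ points with $\operatorname{Re}\zeta>0$.

*The case $a<1$.* Apply Lemma 4.2 a) and the second bound of Lemma 4.3, with $\eta=(a-|b|)/2$. We obtain

$$|\delta_*'(b)|\le Ckd^3(E+2^{-d})(a-|b|)^{-2}.$$

Therefore

$$|L(t)|\le Ckd^3(E+2^{-d})(a-|t|)^{-2}. \tag{4.11}$$

The map $t\mapsto w$ sends $\Omega$ conformally onto the right half-plane. Put $t=a\operatorname{cd}v$ and $Z=e^{i\pi v/2K}$. Then $B_\zeta(w)$ becomes a holomorphic function on the annulus $q^{1/2}<|Z|<q^{-1/2}$. It is invariant under $Z\mapsto1/Z$, it has two zeros counted with multiplicity, and its modulus tends to $1$ at the boundary.

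Consider the mean of $\log|B_\zeta|$ over the circle $|Z|=e^s$. By Jensen's formula it is an even convex function of $s$ with slopes in $[-1,1]$. It tends to $0$ as $s\to\pm\frac12\log q$. Its value at $s=0$ is therefore at least $\frac12\log q$.

Now average the logarithms of (4.10) and (4.11) over real $v$. The function $\log(1-|\operatorname{cd}v|)$ is integrable over a period, so

$$q^{2k}\le q^{m/2}\le Ckd^3(E+2^{-d}).$$

Take $d=Dk$, with an integer $D=D(a)$ so large that $Ckd^32^{-d}\le q^{2k}/2$ for all $k$. The first assertion follows.

*The case $a=1$.* Lemma 4.2 b) and the first bound of Lemma 4.3 give

$$|\delta_*'(b)|\le\frac{Ckd(E+2^{-d})}{1-|b|}.$$

Also,

$$\int_0^{\pi/2}\frac{d\theta}{1-|t|\sin\theta}\le\frac\pi{\sqrt{1-t^2}}=\frac\pi2\Big(w+\frac1w\Big).$$

Thus $|L|\le\Lambda\max(w,1/w)$ for all $w>0$, where $\Lambda=Ckd(E+2^{-d})$.

For $w>0$ we have $1\ge|B_\zeta(w)|\ge|B_{|\zeta|}(w)|$. Moreover,

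$$\int_0^\infty\log|B_{|\zeta|}(w)|\,\frac{dw}w=-4\sum_{j\text{ odd}}j^{-2}=-\frac{\pi^2}2.$$

If $\Lambda<1$, integrate the logarithm of (4.10) over $\Lambda<w<1/\Lambda$ with respect to $dw/w$. The result is $-\log^2\Lambda\ge-m\pi^2/2$. So in all cases $\Lambda\ge e^{-\pi\sqrt{2k}}$. Taking $d=\lceil D\sqrt k\,\rceil$ with a large constant $D$ proves the second assertion. ∎

### 4.7. Bounded and monotone indices

The largest index of the bead (4.5) is asymptotic to $4k/K$. We now show that growth of this order cannot be avoided.

**Lemma 4.4.** *Let $M\ge1$. Suppose that a clear bead, with any number of layers, has $x_j\ge1/M$ for all $j$. Then $\Delta:=\int_0^a|\delta|\,db\ge e^{-CM}$.*

**Proof.** By Theorem 4.1, $\Delta>0$. We may assume $\Delta\le1$.

Since $h+2\ge0$ and $H\ge b$ on $(0,1/a)$, formula (3.4) gives

$$b\int_0^{1/a}(h+2)\,dx\le\delta(b)+\pi.$$

Integration in $b$ shows that $\int|h|\,dx\le C$. Hence $|\delta|\le C$ in the disc $|b|\le3a/4$. Apply Lemma 4.3 with $\eta=a/8$ and $d=1+\lceil\log_2(1/\Delta)\rceil$. By (4.1) we get

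$$|L|\le\varepsilon:=C\Delta^{1/2}\quad\text{on }[-a/2,a/2].$$

The integral in (4.2) continues $L$ analytically to the upper half-plane. There the kernel $t/(1-t^2x^2)$ has positive imaginary part, and its integral over $x>0$ equals $i\pi/2$. Since $h\ge-2$, we have $\operatorname{Im}L\ge-\pi$. So the function $\Psi=L/(L+2\pi i)$ satisfies $|\Psi|\le1$ in the half-plane and $|\Psi|\le\varepsilon$ on $[-a/2,a/2]$.

On the imaginary axis,

$$L(i\tau)=i\big(u(\tau)+\arctan\tau-\pi\big),\qquad u(\tau)=2\int_{1/M}^\infty\frac{N(x)\,\tau\,dx}{1+\tau^2x^2}.$$

For $s\ge1$ we have $8(1+s^2)/(1+64s^2)<1/4$. Hence $u(8M)\le u(M)/4$.

If $|L(i\tau)|<\pi/4$ held at both $\tau=M$ and $\tau=8M$, we would have $u(M)<\pi$ and $u(8M)>\pi/4$. This is impossible. So $|\Psi(i\tau)|\ge1/9$ at one of these two points.

The harmonic measure of $[-a/2,a/2]$ at that point is $\frac2\pi\arctan\frac a{2\tau}\ge\frac a{32M}$. The two-constants theorem gives $\varepsilon\ge9^{-32M/a}$. Since $M\ge1$, the lemma follows. ∎

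**Theorem 4.5.** *Let a $k$-layer bead have error $E$ on the aperture $a\in(0,1]$.*

*a) If all $n_j\le M$, then $E\ge e^{-CM}/(6k)$.*

*b) If $n_1\le\dots\le n_k$, then $E\ge c/\sqrt k$, however large the indices are.*

**Proof.** a) We have $M\ge n_1\ge1$ and $x_j=1/(n_jr_j)\ge1/M$. The truncated bead of Lemma 4.2 inherits this bound. Combine Lemma 4.4 with Lemma 4.2 a).

b) The truncated bead again satisfies $x_{j+1}\le y_j$. Let $p$ be the least of its left endpoints. Then $N\ge1$ almost everywhere on $(p,\infty)$.

If $p\ge1/4$, Lemma 4.4 applies with $M=4$. If $p<1/4$, then

$$\delta_*(b)\ge\arcsin b-2\arcsin(pb)\ge b/2.$$

In both cases $\int_0^a|\delta_*|\,db\ge c$. Lemma 4.2 c) gives $E+kE^2\ge c$, and the claim follows. ∎

Both orders are attained on the full aperture. The difference between them has a simple cause. A small step of the index, of relative size $\sigma$, deflects a grazing ray by an angle of order $\sqrt\sigma$. If a film of higher index and suitable thickness is placed at the step, the deflection is only of order $\sigma$.

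**Theorem 4.6.** *For every $k$ there are $k$-layer beads with all indices in $[\sqrt2,2)$ such that, on the aperture $a=1$:*

*a) $E\le2.6/k$;*

*b) $E\le1.5/\sqrt k$ and $n_1\le\dots\le n_k$.*

**Proof.** Start from the homogeneous bead with $n=\sqrt2$. Its ray error is

$$\delta_0(b)=\arcsin b-2\arcsin(b/\sqrt2).$$

All odd Taylor coefficients of $\delta_0$ beyond the first are positive. So $\delta_0(b)/b$ increases from $1-\sqrt2$ to $0$ on $(0,1)$.

Fix $0<\alpha<\beta\le1$ and put $\varepsilon=2(\arcsin\beta-\arcsin\alpha)$. Let $Y>1$ exceed all finite endpoints of the current intervals. An *insertion at $Y$* replaces the core $(x,\infty)$ by the three intervals

$$(x,Y),\qquad(\alpha Y,\beta Y),\qquad(Y,\infty).$$

By (3.2), if the old core had index $n$, these layers have indices $n$, $n/\alpha$ and $n\beta/\alpha$. By (3.3), the insertion leaves $\delta$ unchanged for $b\ge1/Y$. For $b<1/Y$ it adds

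$$P(b)=2\big(\arcsin(\beta Yb)-\arcsin(\alpha Yb)\big).$$

The ratio $P(b)/b$ is increasing, $P'(0)\ge2(\beta-\alpha)$, and $P(b)\to\varepsilon$ as $b\uparrow1/Y$.

We construct points $1=b_0>b_1>\cdots$ so that after $i$ insertions the following hold:

- $-\varepsilon\le\delta\le0$ on $[b_i,1)$;
- $\delta(b)/b$ is continuous and increasing on $(0,b_i)$;
- $\delta(b)\to0$ as $b\uparrow b_i$.

These properties hold for $i=0$, and they imply $\delta\le0$ on $(0,b_i)$. If $\delta\ge-\varepsilon$ on $(0,b_i)$, we stop, and then $E\le\varepsilon$. Otherwise let $b_{i+1}$ be the largest root of $\delta=-\varepsilon$ in $(0,b_i)$, and make an insertion at $Y=1/b_{i+1}$. The three properties are preserved.

After $i$ insertions,

$$0\ge\delta'(0)\ge1-\sqrt2+2i(\beta-\alpha).$$

So the process stops, and the number $i$ of insertions satisfies $i(\beta-\alpha)<0.21$. All indices lie between $\sqrt2$ and

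$$\frac{\sqrt2}\beta\Big(\frac\beta\alpha\Big)^i\le\frac{\sqrt2}\beta\,e^{0.21/\alpha}. \tag{4.12}$$

a) For $k\le3$ the initial bead suffices, because $|\delta_0|\le\sqrt2-1$. For $k\ge4$ take $\beta=12/13$ and $\alpha=\beta-1/(2k)>0.798$. Then $i<0.42k$, so the number of layers $2i+1$ is at most $k$. The bound (4.12) is less than $2$. Finally,

$$\varepsilon\le\frac{2(\beta-\alpha)}{\sqrt{1-\beta^2}}=\frac{2.6}k.$$

b) Take $\beta=1$ and $\alpha=1-1/(4k)$. The last two layers of each insertion have the same index and merge. The indices increase inwards, and the number of layers $i+1$ is at most $k$, since $i<0.84k$. The bound (4.12) is less than $2$. Finally,

$$\varepsilon=4\arcsin\frac1{\sqrt{8k}}\le\frac{1.5}{\sqrt k}.\qquad∎$$

## 5. Numerical example

Let $a=1/\sqrt2$, so that the rays cover half of the cross-section. Then $K=K'$ and $q=e^{-\pi}$. Each additional layer divides the bound of Theorem 4.2 by about $e^{2\pi}\approx535$.

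The classical bead with $n=2$ has $E\approx6.3\cdot10^{-2}$ on this aperture. For $k=2$, formula (4.5) gives

$$n_1\approx3.84,\qquad n_2\approx2.85,\qquad r_2\approx0.379.$$

With the exact values of these parameters, $E<1.4\cdot10^{-4}$. For $k=3$ the bound is $E<2.6\cdot10^{-7}$, but the outer index is already close to $6$.

## 6. Conclusions

The least worst-case ray error of a $k$-layer bead has been estimated from both sides. For unrestricted indices it is determined up to a power of $k$ on every aperture, and the exact power remains open. For indices bounded by a fixed $M\ge2$, and for indices that do not decrease inwards, the exact orders are $1/k$ and $1/\sqrt k$.

The usual stepped Luneburg lens has indices that increase inwards. By Theorem 4.5, no choice of its radii and indices gives a worst-case error of smaller order than $1/\sqrt k$. Thin films between the steps improve the order to $1/k$ with all indices below $2$. The elliptic bead (4.5) gives exponential accuracy on a partial aperture, and its largest index has the least order of growth compatible with that accuracy.

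All results concern the directions of rays at one wavelength. They do not cover Fresnel losses or diffraction, and the film construction is physically meaningful only while the films are much thicker than the wavelength. Since the bead (4.5) is explicit, these effects can be examined for it with the amplitude and phase simulation of [1].
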